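# The Effective Temperature of Noise-Free Sampling for High-Dimensional Strongly Log-Concave Targets

Claude

*Autonomous unpublished manuscript*

**Abstract.** We identify the distribution that the backwards regularized Wasserstein proximal (BRWP) sampler produces with $N$ particles in high dimension $d$. For a smooth, strongly convex potential $V$, it is the tempered density proportional to $e^{-V/\theta_*}$ whose entropy is the smaller of the target's entropy and $\log N+\frac d2\log(4\pi T)$. Here $T$ is the regularization parameter. The squared Wasserstein error per coordinate vanishes when the condition number is bounded, $T\to0$ and $\log(1/T)=o(d^{1/10})$. With the Laplace approximation of the normalizing constant, this holds at every stable equilibrium, and for analytic $V$ and small steps almost every trajectory converges to one. With the exact constant, it holds at every stable equilibrium if $T\le(d+\log N)^{-3}$. For both constants, it holds in long-time average for the continuous-time dynamics with a vanishing amount of added noise. We obtain the exact exponential order of the number of particles needed to avoid variance collapse, and the size of the collapse below this threshold.

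## 1. Introduction

Score based samplers replace the Brownian motion of Langevin dynamics by a repulsion between particles. The BRWP scheme of Tan, Osher and Li (2023) computes this repulsion from the kernel formula for regularized Wasserstein proximals (Li et al., 2023b). For Gaussian targets and infinitely many particles, they prove a mixing time that is logarithmic in the dimension. With finitely many particles, their experiments show the cloud contracting around the mode, more strongly when $N$ or $T$ is small. They pose the quantification of this effect as an open problem, along with an analysis for log-concave targets.

Han et al. (2024) treat strongly log-concave targets at the level of densities, under regularity assumptions on the iterates. Tan et al. (2025, 2026) analyze preconditioned and accelerated variants for quadratic potentials, including a bound on particle norms in terms of $N$. Agazzi et al. (2026) prove finite-particle rates for a related scheme on the circle. Variance collapse also affects Stein variational gradient descent (Zhuo et al., 2018). There, Ba et al. (2022) compute the limiting variance for an isotropic Gaussian target with $N$ proportional to $d$, under structural assumptions on the fixed point. These results do not identify what a collapsed cloud approximates for a general target.

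This work shows that BRWP samples the correct potential at a lower temperature. Let $\Pi_\theta\propto e^{-V/\theta}$, so that the target is $\Pi=\Pi_1$, and let $H$ denote differential entropy. For smooth, strongly convex $V$, large $d$ and small $T$, the particles approximate $\Pi_{\theta_*}$, where

$$H(\Pi_{\theta_*})=\min\Big\{H(\Pi),\ \log N+\frac d2\log(4\pi T)\Big\}.\tag{1}$$

In words, each particle can fill a volume $(4\pi T)^{d/2}$, and the sample cools until its typical set fits into the available volume. The temperature $\theta_*$ can also be read off the diagonal of the interaction matrix.

We deduce (1) from an inequality valid for every configuration (Theorem 1). It applies to stable equilibria, with a restriction on $T$ for the exact normalizing constant (Theorem 2). It also applies to limits of the noise-free iteration with the Laplace constant and analytic $V$ (Theorem 3), and to time averages of a slightly perturbed flow (Theorem 4). No product structure of the target or independence of the particles is assumed.

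The energy used in the proof is, for the Laplace constant, the mollified interaction energy of Li et al. (2023a). Its role as a Lyapunov function parallels the gradient structure of self-attention (Geshkovski et al., 2025). Without a potential it is the Gaussian core energy, whose high-dimensional ground states were studied by Cohn and de Courcy-Ireland (2018). Our transport step follows the method of Cordero-Erausquin (2002) and Serre (2018).

### 1.1. Definitions

The following assumption is in force throughout, and $C$ denotes absolute constants.

**Assumption 1.** We have $d\ge4$, $N\ge2$ and $0<T\le1/4$. The potential $V\in\mathcal C^2(\mathbb R^d)$ satisfies $\min V=V(0)=0$ and $\kappa^{-1}\mathrm{Id}\preceq\nabla^2V\preceq\mathrm{Id}$.

A general temperature $\beta$ and smoothness constant $L$ reduce to this case by rescaling, which replaces $T$ by $LT$. We write $g_t$ for the density of $\mathcal N(0,t\,\mathrm{Id})$, $\mathcal W$ for the Wasserstein-2 distance, and $H(\rho)=-\int\rho\log\rho$.

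**Definition 1.** Set
$$Z_\theta=\int e^{-V/\theta}dx,\qquad n=N(4\pi T)^{d/2},\qquad \Phi(\theta)=\theta\log(n/Z_\theta).$$
The *effective temperature* $\theta_*\in(0,1]$ is the unique solution of (1). Equivalently, it maximizes $\Phi$ on $(0,1]$ (Lemma 1).

### 1.2. The Particle System

The normalizing constant of the BRWP kernel will be either

$$\mathcal Z=g_{2T}*e^{-V/2}\quad\text{(exact)},\qquad\text{or}\qquad\mathcal Z=e^{-V/2}\quad\text{(Laplace)}.$$

The first is that of Tan et al. (2023). The second is the approximation proposed for high dimensions by Tan et al. (2025, 2026). Put $U=-2\log\mathcal Z$. For a configuration $\mathbf x=(x_1,\dots,x_N)$, define

$$k_{ij}=\exp\Big(\frac{U(x_i)+U(x_j)}2-\frac{|x_i-x_j|^2}{4T}\Big),\qquad r_i=\sum_jk_{ij},\qquad R=\sum_ir_i,$$

and let $w_{ij}=k_{ij}/r_i$ and $m_i=r_i/R$. One BRWP iteration with step-size $\eta$ is

$$x_i\leftarrow x_i+\eta v_i,\qquad v_i=-\frac12\nabla V(x_i)-\frac1{2T}\sum_jw_{ij}(x_j-x_i).\tag{2}$$

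**Definition 2.** A configuration is an *equilibrium* if all $v_i$ vanish. It is *stable* if, in addition, the Jacobian of $(v_1,\dots,v_N)$ has no eigenvalue with positive real part.

Let $\mu=\frac1N\sum_i\delta_{x_i}$, and let
$$\hat\theta=1-\frac1R\sum_ik_{ii}$$
be the off-diagonal share of the interaction matrix. We measure the deviation from (1) by

$$\mathrm{Err}(\mathbf x)=\frac1d\mathcal W(\mu,\Pi_{\theta_*})^2+\frac{\theta_*}d\mathrm{KL}(g_T*\mu\,\|\,\Pi_{\theta_*})+(\hat\theta-\theta_*)^2.$$

## 2. Identifying the Temperature

We attach to each configuration an energy, a mean squared velocity, and a stability defect:

$$\mathcal E=\log\frac RN,\qquad\mathcal K=\frac1d\sum_im_i|v_i|^2,\qquad\delta=\hat\theta-\frac1{2Td}\sum_{i,j}m_iw_{ij}|x_i-x_j|^2.$$

The argument has four steps.

**The weights as a Markov chain.** The matrix $w$ is reversible with respect to $m$. At an equilibrium, its mean step is $-T\nabla V$. If $\delta$ is small, its mean squared step is about $2Td\hat\theta$. These are the moments of a Langevin step at temperature $\hat\theta$.

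**From the energy to the particles.** The weights $m_i$ can differ by exponential factors, so the chain may visit only a few particles. We therefore use it only to bound $\mathcal E$. Up to a small error, $\mathcal E\ge\Phi(\theta_*)$, and near equality forces the unweighted measure $\mu$ to be close to $\Pi_{\theta_*}$.

**Entropy at a coarse scale.** The energy measures density at the scale of the kernel. A small defect forces the smoothed midpoints of the jumps to have small Fisher information. Their entropy then changes little under much coarser smoothing.

**Isotropy and transport.** The Gaussian form of the kernel bounds the local covariance of the jumps from above, while a small defect bounds its trace from below. The jumps are therefore nearly isotropic. Testing the force balance against an optimal transport map gives $\mathcal E\le\Phi(\hat\theta)$, up to a small error.

**Theorem 1.** *For either normalizing constant and every configuration,*

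$$\mathrm{Err}(\mathbf x)\le C\kappa\Big[\kappa\mathcal K+\big(\delta_++T+d^{-1/2}\big)^{1/5}\log\frac\kappa T\Big].$$

The proof is in Appendix B. The bound has no explicit dependence on $N$.

### 2.1. Stable Equilibria

**Theorem 2.** *Use the Laplace constant, or use the exact constant and assume $T\le(d+\log N)^{-3}$. Then every stable equilibrium satisfies*

$$\mathrm{Err}(\mathbf x)\le C\kappa\big(T+d^{-1/2}\big)^{1/5}\log\frac\kappa T.\tag{3}$$

*Sketch proof.* The Laplacian of $R$ contains the term $-R\delta d/T$, so a large defect produces an unstable direction. For the exact constant, the Jacobian is first compared with a self-adjoint matrix. Appendix C gives the full proof. ∎

The right side of (3) tends to zero in the regime

$$d\to\infty,\qquad\kappa=O(1),\qquad T\to0,\qquad\log(1/T)=o(d^{1/10}).\tag{4}$$

**Remark 1.** The restriction for the exact constant allows both sides of the transition in (1). For $T=d^{-4}$, it permits $\log N\le d^{4/3}-d$, while the transition occurs at $\log N=2d\log d+O(d)$.

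### 2.2. Convergence of the Dynamics

**Theorem 3.** *Use the Laplace constant, and let $V$ be real analytic. For every $E_0$ there is $\eta_0=\eta_0(V,N,T,E_0)>0$ with the following property. For each $\eta\in(0,\eta_0]$ and Lebesgue-almost every initial configuration with $\mathcal E<E_0$, the iteration (2) converges to a stable equilibrium. The limit satisfies (3).*

Some initial configurations must be excluded, since coincident particles never separate. A small perturbation removes this obstruction and gives a finite-time bound for both constants.

**Theorem 4.** *For either normalizing constant and $0<\lambda\le1/4$, let*
$$dx_i=v_i\,dt+\sqrt{2\lambda T}\,dW_i,$$
*with independent Wiener processes $W_i$. Start from any configuration, and set*

$$V_0=\frac1d\max_iV(x_i(0)),\qquad\epsilon_t=\frac1{\sqrt d}+\frac1\lambda\Big(T+\frac{V_0+\log(\kappa/T)}t\Big).$$

*Then for all $t>0$,*

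$$\frac1t\int_0^t\mathbb E\,\mathrm{Err}(\mathbf x(u))\,du\le C\kappa\Big[\kappa\epsilon_t+\epsilon_t^{1/5}\log\frac\kappa T\Big].$$

Both theorems are proved in Appendix C.

**Remark 2.** The added noise has temperature $\lambda T$, which vanishes under (4), whereas $\theta_*$ may be of order one. Under (4), with $\lambda$ fixed and $V_0=O(1)$, the error vanishes once $t\gg\log^6(1/T)$, for every $N$.

## 3. Sample Scaling in Dimension

**Corollary 1.** *Assume (4), and take any sequence of configurations as in Theorem 2 or 3. Then*

$$\frac1N\sum_i\Big|V(x_i)-\int V\,d\Pi_{\theta_*}\Big|=o(d).\tag{5}$$

*Moreover, the following are equivalent:*

- (a) $\mathcal W(\mu,\Pi)^2=o(d)$;
- (b) $\int V\,d\mu=\int V\,d\Pi+o(d)$;
- (c) $\hat\theta\to1$;
- (d) $\log N\ge H(\Pi)+\frac d2\log\frac1{4\pi T}-o(d)$.

*Proof.* We have $|V(x)-V(y)|\le|\nabla V(y)||x-y|+|x-y|^2/2$. Apply this to an optimal coupling of $\mu$ and $\Pi_{\theta_*}$. The bounds on $\int|\nabla V|^2d\Pi_\theta$ and on the variance of $V$ in Lemma 1 then give (5). The same inequality shows that (a) implies (b).

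By (3), (5) and (6) below, each of (b), (c) and (d) is equivalent to $\theta_*\to1$. In that case
$$\mathrm{KL}(\Pi_{\theta_*}\|\Pi)\le H(\Pi)-H(\Pi_{\theta_*})=o(d),$$
and (a) follows from Talagrand's inequality and (3). ∎

Any empirical measure needs many atoms to satisfy (a). Condition (b) is much weaker: a single exact sample satisfies it in probability. BRWP needs the full number of particles in (d) even for this one statistic.

**Gaussian targets.** For $\Pi=\mathcal N(0,\Sigma)$, the particles approximate $\mathcal N(0,\theta_*\Sigma)$, with

$$\theta_*=\min\Big\{1,\ \frac{2T\,N^{2/d}}{e\,(\det\Sigma)^{1/d}}\Big\}.$$

Our error bounds are not informative for the five-dimensional experiment of Tan et al. (2023). The formula does reproduce their observation that clustering strengthens as $N$ or $T$ decreases.

**Collapse to the mode.** Since $H(\Pi_\theta)\ge\log Z_\theta\ge\frac d2\log(2\pi\theta)$, we always have $\theta_*\le2TN^{2/d}$. In the setting of Corollary 1, any $N\le e^{O(d)}$ therefore gives $\int|x|^2d\mu=o(d)$.

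## 4. Conclusion

For strongly log-concave targets in the regime (4), the variance reduction of BRWP is a change of temperature, determined by (1) and observable through $\hat\theta$. The result concerns error per coordinate, and we have not optimized its slow rate. Several questions remain.

**The unperturbed scheme with the exact constant.** We describe its stable equilibria for small $T$, but do not prove that they exist or that the iteration converges. Monte Carlo estimates of $\mathcal Z$ are also not covered.

**Low dimensions.** Estimate (5) places most particles near an explicit level set, on the scale $d$. It does not explain the rings observed in two dimensions.

**Non-convex potentials.** The transport step uses convexity. With several wells, different clusters could have different temperatures.

## Appendix A. Preliminary estimates

Write $s=2T$, $\varphi=U-V$ and $\varepsilon=\delta_++d^{-1/2}$. Since $\delta\le1$, we have $\varepsilon\le3/2$. We use three standard facts.

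**(F1)** If $\nu\propto e^{-\phi}$ with $\nabla^2\phi\succeq\alpha\,\mathrm{Id}$, then $\mathrm{Var}_\nu h\le\alpha^{-1}\int|\nabla h|^2d\nu$ and $\mathcal W(\rho,\nu)^2\le2\alpha^{-1}\mathrm{KL}(\rho\|\nu)$. These are the Poincaré and Talagrand inequalities (Bakry et al., 2014).

**(F2)** A finite Gaussian mixture $F$ satisfies $H(g_\sigma*F)\le H(F)+\frac\sigma2\mathcal I(F)$, where $\mathcal I(F)=\int|\nabla\log F|^2F$. This follows from de Bruijn's identity and the decrease of $\mathcal I$ under convolution (Stam, 1959).

**(F3)** Let $\rho>0$ be a density with finite second moment, and let $\Omega$ be a convex body. There is a convex $\psi$ whose gradient pushes $\rho$ to the uniform law on $\Omega$. The absolutely continuous part $B$ of $\nabla^2\psi$ satisfies $\det B=|\Omega|\rho$ almost everywhere. This is due to Brenier and McCann (Villani, 2003, Theorems 2.12 and 4.8).

**Lemma 1.** *For $0<\theta\le1$, both $\int V\,d\Pi_\theta$ and $\int|\nabla V|^2d\Pi_\theta$ are at most $\theta d$, and*

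$$\partial_\theta\int V\,d\Pi_\theta=\theta\,\partial_\theta H(\Pi_\theta)=\frac{\mathrm{Var}_{\Pi_\theta}V}{\theta^2}\in\Big[\frac d{2\kappa},\kappa d\Big].\tag{6}$$

*Equation (1) has a unique solution in $(0,1]$, and $\Phi(\theta_*)-\Phi(\theta)\ge\frac d{4\kappa}(\theta-\theta_*)^2$.*

*Proof.* Integration by parts under $\Pi_\theta$ gives $\mathbb E[x\cdot\nabla V]=\theta d$ and $\mathbb E|\nabla V|^2=\theta\,\mathbb E\Delta V$. Since $V\le x\cdot\nabla V$, the first two bounds follow. The identities in (6) follow by differentiation, and the upper bound follows from (F1).

For the lower bound, $Q=x\cdot\nabla V/\theta-d$ satisfies $\mathbb E[hQ]=\mathbb E[x\cdot\nabla h]$. Hence $\mathbb EQ=0$ and $\mathbb E[VQ]=\theta d$. Also $\mathbb EQ^2\le d+\mathbb E|x|^2/\theta\le2\kappa d$, because $|x|^2\le\kappa\,x\cdot\nabla V$. Cauchy–Schwarz completes (6).

Thus $H(\Pi_\theta)$ is increasing and tends to $-\infty$ as $\theta\to0$. Finally, $\Phi'=\log n-H(\Pi_\theta)$, so $\theta_*$ maximizes $\Phi$ and $\Phi''\le-d/(2\kappa)$ on $(0,1]$. ∎

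**Lemma 2.** *For either normalizing constant,*

$$(1-T)V\le U\le V+Td,\qquad\nabla^2U\preceq\mathrm{Id},\qquad|\nabla\varphi|^2\le4Td+T^2|\nabla V|^2.$$

*Proof.* Only the exact case needs an argument. There $U(x)=-2\log\mathbb Ee^{-V(x+\sqrt sG)/2}$, with $G$ standard Gaussian. Jensen's inequality gives the upper bound. Replacing $V$ by its tangent plane at $x$ gives $U\ge V-T|\nabla V|^2/2\ge(1-T)V$.

Let $z$ have density proportional to $g_s(z-x)e^{-V(z)/2}$. Then
$$\nabla U(x)=\mathbb E\nabla V(z),\qquad\nabla^2U(x)=\mathbb E\nabla^2V(z)-\tfrac12\mathrm{Cov}(\nabla V(z)).$$
Integration by parts and monotonicity of $\nabla V$ give

$$d\ge\frac{\mathbb E|z-x|^2}s+\frac12\nabla V(x)\cdot\mathbb E(z-x)\ge\frac{\mathbb E|z-x|^2}{2s}-\frac s8|\nabla V(x)|^2.$$

The last claim follows from $|\nabla\varphi(x)|^2\le\mathbb E|z-x|^2$. ∎

Now fix a configuration. Let $(I,J)$ have the symmetric law $\mathbb P(I=i,J=j)=k_{ij}/R$, and let $G$ be an independent standard Gaussian vector. Set

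$$X=x_I,\qquad Y=x_J,\qquad D=\frac{Y-X}{\sqrt s},\qquad M=\frac{X+Y}2+\frac{\sqrt s}2G.$$

Write $\mathbb E'[\,\cdot\,]=\mathbb E[\,\cdot\,\mathbf 1_{I\ne J}]$. Then $\mathbb E'1=\hat\theta$ and $\mathbb E'[d-|D|^2]=\delta d$. Jensen's inequality, conditional on $I\ne J$, shows that for $L\ge0$,

$$\mathbb Ee^\Xi\le e^L\quad\Longrightarrow\quad\mathbb E'\Xi\le\hat\theta\log(e^L/\hat\theta)\le L+1/e.\tag{7}$$

Define
$$b_i=\sqrt{\frac{nk_{ii}}{NR}},\qquad f_i=b_i\,g_T(\cdot-x_i),\qquad f=\sum_if_i.$$
We have $k_{ij}/R=b_ib_jg_s(x_i-x_j)$ and

$$g_s(x_i-x_j)\,g_{s/4}\Big(y-\frac{x_i+x_j}2\Big)=g_T(y-x_i)\,g_T(y-x_j).$$

Therefore $(I,J,M)$ has joint density $f_i(y)f_j(y)$. In particular, $M$ has density $f^2$, and $I,J$ are independent and identically distributed given $M$.

**Lemma 3.** *Let $\Lambda$ be an independent uniform variable on $[0,1]$. For $\mathcal C^1$ vector fields $\zeta$, functions $\chi\ge0$, and $\xi\in\mathbb R^d$,*

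$$\mathbb E\big[(\nabla V(X)+2v_I)\cdot\zeta(X)\big]=\mathbb E\big[D^\top\nabla\zeta\big(X+\Lambda(Y-X)\big)D\big],\tag{8}$$

$$\mathbb E\big[\chi(M)e^{\xi\cdot D}\big]\le\tfrac12e^{|\xi|^2/2}\,\mathbb E\big[\chi(M+\tfrac{\sqrt s}2\xi)+\chi(M-\tfrac{\sqrt s}2\xi)\big].\tag{9}$$

*Moreover,*

$$\mathbb E|D|^2\le d,\qquad\delta\ge-3d^{-1/2},\qquad\mathbb E'\big||D|^2-d\big|\le6\varepsilon d.\tag{10}$$

*Proof.* By (2) and symmetry, the left side of (8) equals
$$-\frac2s\mathbb E[(Y-X)\cdot\zeta(X)]=\frac1s\mathbb E[(Y-X)\cdot(\zeta(Y)-\zeta(X))].$$
Integrating $\nabla\zeta$ along the segment from $X$ to $Y$ gives (8).

For $h=\sqrt s\,\xi/2$, expanding the squares gives
$$f_i(y)f_j(y)e^{\xi\cdot(x_j-x_i)/\sqrt s}=e^{|\xi|^2/2}f_i(y-h)f_j(y+h).$$
Sum over $i,j$ and use $2f(y-h)f(y+h)\le f(y-h)^2+f(y+h)^2$ to obtain (9).

Take $\chi=1$ and average over $\xi\sim\mathcal N(0,u\,\mathrm{Id})$. This gives $\mathbb Ee^{u|D|^2/2}\le(1-u)^{-d/2}$ for $0<u<1$. Letting $u\downarrow0$ yields $\mathbb E|D|^2\le d$. For $u=d^{-1/2}\le1/2$, we get
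$$\mathbb Ee^{u(|D|^2-d)_+/2}\le1+e^{1/2}\le e.$$
By (7), $\mathbb E'(|D|^2-d)_+\le3\sqrt d$. The other two bounds in (10) follow from $\mathbb E'[d-|D|^2]=\delta d$. ∎

## Appendix B. Proof of the inequality for all configurations

### B.1. Lower bound on the energy

**Lemma 4.** *Let $\tilde\mu=g_T*\mu$. For every $\theta\in(0,1]$,*
$$\Phi(\theta)+\frac\theta2\mathrm{KL}(\tilde\mu\|\Pi_\theta)\le\mathcal E+2Td.$$

*Proof.* Keeping only the diagonal of $R$ and applying Jensen's inequality gives $\int U\,d\mu\le\mathcal E$.

Next, $2\log(Nb_i)=U(x_i)+\log n-\mathcal E$. The ratio $f(y)/\tilde\mu(y)$ is the average of the numbers $Nb_i$ with weights $g_T(y-x_i)/(N\tilde\mu(y))$. By Jensen's inequality and $\int f^2=1$,

$$\int U\,d\mu+\log n-\mathcal E\le2\int\tilde\mu\log\frac f{\tilde\mu}=H(\tilde\mu)-\mathrm{KL}(\tilde\mu\|f^2)\le H(\tilde\mu).$$

A convex combination of the two bounds gives $\int U\,d\mu+\theta\log n-\theta H(\tilde\mu)\le\mathcal E$. Lemma 2 and $\nabla^2V\preceq\mathrm{Id}$ give $\int U\,d\mu\ge(1-T)\int V\tilde\mu-Td/2$. Hence

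$$\Phi(\theta)+\theta\,\mathrm{KL}(\tilde\mu\|\Pi_\theta)\le\mathcal E+\frac{Td}2+T\int V\tilde\mu.$$

Finally, $\mathrm{KL}(\tilde\mu\|\Pi_{2\theta})\ge0$ can be rewritten as
$$\int V\tilde\mu\le2\theta\,\mathrm{KL}(\tilde\mu\|\Pi_\theta)+2\theta\log(Z_{2\theta}/Z_\theta).$$
We have $Z_{2\theta}\le2^dZ_\theta$ because $V(2x)\ge2V(x)$. The claim follows from $T\le1/4$. ∎

### B.2. Entropy of the jumps

Let $F$ be the density of $M$ conditional on $I\ne J$.

**Lemma 5.** $\hat\theta\,s\,\mathcal I(F)\le C\varepsilon d$.

*Proof.* Put $z_i=(x_i-M)/\sqrt s$, $p_i=f_i(M)/f(M)$ and $p_*=\max_ip_i$. Let $\langle\cdot\rangle$ denote expectation conditional on $M$ and on $I\ne J$, and set $\bar z=\langle z_I\rangle=\langle z_J\rangle$. Differentiating the mixture $F$ gives $\nabla\log F(M)=4\bar z/\sqrt s$. We must therefore show that $\mathbb E'|\bar z|^2\le C\varepsilon d$.

*Step 1.* We claim that

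$$|\bar z|^2\le\langle z_I\cdot z_J\rangle+2p_*\langle|z_I|^2\rangle.\tag{11}$$

With $y_i=z_i-\bar z$, it suffices to prove $-\langle y_I\cdot y_J\rangle\le2p_*\langle|y_I|^2\rangle$. If $p_*\ge1/2$, this follows from Cauchy–Schwarz. If $p_*<1/2$, then

$$-\sum_{i\ne j}p_ip_j\,y_i\cdot y_j\le\sum_ip_i^2|y_i|^2\le2p_*\sum_ip_i(1-p_i)|y_i|^2,$$

and we divide by $1-\sum_ip_i^2$.

*Step 2.* We have $z_I=-(D+G)/2$ and $z_J=(D-G)/2$. Thus $\mathbb E'[z_I\cdot z_J]=\delta d/4$. Also, by (10),

$$\mathbb E'\Big||z_I|^2-\frac d2\Big|\le\frac14\big(6\varepsilon d+\sqrt{2d}+2\sqrt d\big)\le3\varepsilon d.\tag{12}$$

Call an index $i$ *near* if $|z_i|^2\le3d/8$, and *far* otherwise. By (12), $\mathbb P(I\ne J,\ I\text{ near})\le24\varepsilon$. On $\{I=J\}$ we have $z_I=-G/2$, so Chebyshev's inequality gives $\mathbb P(I=J,\ I\text{ far})\le8/d$.

*Step 3.* Given $M$, choose an index attaining $p_*$. If it is near, then

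$$\Big(1-\sum_ip_i^2\Big)p_*\le2p_*(1-p_*)\le2\,\mathbb P(I\ne J,\ I\text{ near}\mid M).$$

If it is far, then $p_*\le\mathbb P(I=J,\ I\text{ far}\mid M)^{1/2}$. Therefore

$$\mathbb E'p_*=\mathbb E\Big[\Big(1-\sum_ip_i^2\Big)p_*\Big]\le48\varepsilon+\sqrt{8/d}\le51\varepsilon.$$

By (11) and (12), $\mathbb E'|\bar z|^2\le\delta d/4+d\,\mathbb E'p_*+6\varepsilon d\le C\varepsilon d$. ∎

We now pass to a coarser scale. Set
$$c=\varepsilon^{1/5}/4\le1/3,\qquad\sigma=s/c^4,\qquad a=s/c^2,\qquad\tau=\sigma+s/4.$$
For $\sigma'\ge\sigma$ and $y,z\in\mathbb R^d$,

$$g_{\sigma'}(y+\sqrt s\,z)\le(1+c^2)^{d/2}e^{c^2|z|^2/2}g_{\sigma'+a}(y).\tag{13}$$

This follows from $|y|^2/(\sigma'+a)\le|y+\sqrt sz|^2/\sigma'+s|z|^2/a$.

With a further independent standard Gaussian $G'$, define

$$S=M+(\Lambda-\tfrac12)\sqrt s\,D+\sqrt\sigma\,G'.$$

Thus $S$ is $X+\Lambda(Y-X)$ plus an independent $\mathcal N(0,\tau\,\mathrm{Id})$ vector. Let $\rho$ be the density of $S$ conditional on $I\ne J$.

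**Lemma 6.** $\hat\theta H(\rho)\le\hat\theta\log n+\mathbb EU(X)-\mathcal E+C\varepsilon^{1/5}d$.

*Proof.* Let $u_i=m_i/b_i$, so that $u_i^2=Nm_i/(nw_{ii})$. Since $f^2$ is a probability density,

$$\hat\theta H(F)\le-\mathbb E'\log f(M)^2=\hat\theta\log n+2\,\mathbb E'\log\frac{u_I}{f(M)}+\mathbb E'\log\frac1{Nm_I}+\mathbb E'\log w_{II}.$$

Both $u_I/f(M)$ and $1/(Nm_I)$ have expectation one. By (7), the two middle terms total at most $3/e$. For the last term,

$$\sum_im_i(1-w_{ii})\log w_{ii}\le\frac1e+\sum_im_i\log\frac{e^{U(x_i)}}{m_iR}\le\frac1e+\mathbb EU(X)-\mathcal E,$$

where we used $-\sum_im_i\log m_i\le\log N$. Hence
$$\hat\theta H(F)\le\hat\theta\log n+\mathbb EU(X)-\mathcal E+2.$$

By (F2) and Lemma 5, $\hat\theta H(g_\sigma*F)\le\hat\theta H(F)+C\varepsilon c^{-4}d$. By (13),

$$(g_\sigma*F)(M+\sqrt\sigma G')\le(1+c^2)^{d/2}e^{c^2|D|^2/8}(g_{\sigma+a}*F)(S).$$

Using (10), we conclude that
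$$\hat\theta H(\rho)\le-\mathbb E'\log(g_{\sigma+a}*F)(S)\le\hat\theta H(g_\sigma*F)+c^2d.$$
Combine these bounds with the choice of $c$. ∎

### B.3. Isotropy of the jumps

Let $A(x)=\mathbb E[DD^\top\mid S=x,\ I\ne J]$.

**Lemma 7.** $\hat\theta\int\mathrm{Tr}\big[(\mathrm{Id}-A)_+\big]\rho\le C\varepsilon^{1/5}d$.

*Proof.* Let $P(x)$ be the spectral projection of $A(x)$ onto eigenvalues larger than one, and let $q(x)$ be its rank. Put $c'=c(1+c^2/4)<1/2$ and

$$\Xi=\frac c2|P(S)D|^2-\frac{c^2}8|D|^2+\frac{q(S)}2\log(1-c').$$

Applying (13) to the conditional density of $S$ given $(I,J,M,\Lambda)$ gives

$$\mathbb Ee^\Xi\le(1+c^2)^{d/2}\int(1-c')^{q(x)/2}\,\mathbb E\big[g_{\sigma+a}(x-M)e^{c|P(x)D|^2/2}\big]dx.$$

For fixed $x$ and $\xi$, (9) and (13) give

$$\mathbb E\big[g_{\sigma+a}(x-M)e^{\xi\cdot D}\big]\le(1+c^2)^{d/2}e^{(1+c^2/4)|\xi|^2/2}\,\mathbb E\,g_{\sigma+2a}(x-M).$$

Average this over $\xi\sim\mathcal N(0,cP(x))$. The exponential on the left becomes $e^{c|P(x)D|^2/2}$, and the one on the right becomes $(1-c')^{-q(x)/2}$. Integrating in $x$, we obtain $\mathbb Ee^\Xi\le(1+c^2)^d$.

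Now use (7), (10) and $-\log(1-c')\le c+2c^2$ to get

$$\hat\theta\int\mathrm{Tr}\big[(A-\mathrm{Id})_+\big]\rho=\mathbb E'\big[|P(S)D|^2-q(S)\big]\le6cd+\frac2c.$$

Adding the identity $\hat\theta\int\mathrm{Tr}(\mathrm{Id}-A)\rho=\delta d$ proves the lemma, since $\varepsilon\ge d^{-1/2}$. ∎

### B.4. Transport to a sublevel set

*Proof of Theorem 1.* Write $\Omega_\ell=\{V\le\ell\}$. The function $y\mapsto|\Omega_{\hat\theta y}|e^{-y}/Z_{\hat\theta}$ is a probability density on $(0,\infty)$. Its mean is $1+\hat\theta^{-1}\int V\,d\Pi_{\hat\theta}\le d+1$. It is therefore at least $1/(4d+4)$ at some $y\le2d+2$. For $\ell=\hat\theta y$, this gives

$$\ell\le4d,\qquad\ell+\hat\theta\log\frac n{|\Omega_\ell|}\le\Phi(\hat\theta)+\log(4d+4).\tag{14}$$

Apply (F3) to $\rho$ and $\Omega_\ell$, and let $\psi_\tau=g_\tau*\psi$. Convexity of $\Omega_\ell$ and of $\psi$ gives $\nabla\psi_\tau\in\Omega_\ell$ and $\nabla^2\psi_\tau\succeq g_\tau*B$.

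Use (8) with $\zeta(x)=x-\nabla\psi_\tau(x)$. Strong convexity gives

$$(\nabla V(X)+2v_I)\cdot\zeta(X)\ge V(X)-\ell+\frac{|\zeta(X)|^2}{2\kappa}+2v_I\cdot\zeta(X)\ge V(X)-\ell-2\kappa|v_I|^2.$$

Consequently,

$$\mathbb EV(X)-\ell-2\kappa d\mathcal K\le\mathbb E|D|^2-\hat\theta\int\mathrm{Tr}(AB)\rho.\tag{15}$$

Let $\omega=(T/\kappa)^{3/2}$. We have $t\ge1+\log t$ for $t>0$, and $\log(t+\omega)\ge-(1-t)_+\log(1/\omega)$ for $t\ge0$. Apply the first inequality to the eigenvalues of $(A+\omega\,\mathrm{Id})B$ and the second to those of $A$. This gives

$$\mathrm{Tr}(AB)\ge d+\log\det B-\log(1/\omega)\,\mathrm{Tr}\big[(\mathrm{Id}-A)_+\big]-\omega\,\mathrm{Tr}B.$$

By (F3), $\int\rho\log\det B=\log|\Omega_\ell|-H(\rho)$. Moreover $|\nabla\psi|\le\sqrt{2\kappa\ell}$ and $\tau\ge T$, so

$$\omega\int\rho\,\mathrm{Tr}B\le\omega\sup\Delta\psi_\tau\le\omega\sqrt{2\kappa\ell}\int|\nabla g_\tau|\le\omega d\sqrt{8\kappa/T}\le3Td.$$

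Insert these bounds and Lemma 7 into (15), and use $\mathbb E|D|^2-\hat\theta d=-\delta d\le3\sqrt d$. We obtain

$$\mathbb EV(X)-\ell\le\hat\theta H(\rho)-\hat\theta\log|\Omega_\ell|+2\kappa d\mathcal K+Cd\Big(T+\varepsilon^{1/5}\log\frac\kappa T\Big).$$

Now apply Lemma 6 and $U\le V+Td$. The terms $\mathbb EV(X)$ cancel, and (14) yields

$$\mathcal E\le\Phi(\hat\theta)+2\kappa d\mathcal K+Cd\Big(T+\varepsilon^{1/5}\log\frac\kappa T\Big).$$

Combining this with Lemma 4 at $\theta_*$ and with Lemma 1 gives

$$\frac d{4\kappa}(\hat\theta-\theta_*)^2+\frac{\theta_*}2\mathrm{KL}(\tilde\mu\|\Pi_{\theta_*})\le2\kappa d\mathcal K+Cd\Big(T+\varepsilon^{1/5}\log\frac\kappa T\Big).$$

Finally, $\mathcal W(\mu,\tilde\mu)^2\le Td$, and (F1) gives $\mathcal W(\tilde\mu,\Pi_{\theta_*})^2\le2\kappa\theta_*\mathrm{KL}(\tilde\mu\|\Pi_{\theta_*})$. The triangle inequality completes the proof. ∎

## Appendix C. Proofs for equilibria and dynamics

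**Lemma 8.** *With $\Delta R$ denoting the Laplacian on $\mathbb R^{Nd}$,*

$$\frac{\nabla_iR}R=m_i\big(\nabla\varphi(x_i)-2v_i\big),\qquad\frac{\Delta R}R\le d-\frac{\delta d}T+\mathbb E\big[\nabla U(X)\cdot(\nabla\varphi(X)-2v_I)\big].$$

*Both statements remain true if a constant depending on $i$ is added to $U(x_i)$.*

*Proof.* Let $c_{ij}=\frac12\nabla U(x_i)+(x_j-x_i)/s$. Then $\nabla_iR=2\sum_jk_{ij}c_{ij}$, which is the first formula by (2). For $i\ne j$,

$$\frac{\Delta k_{ij}}{k_{ij}}=\frac{\Delta U(x_i)+\Delta U(x_j)}2-\frac{2d}s+|c_{ij}|^2+|c_{ji}|^2,$$

while $\Delta k_{ii}/k_{ii}=\Delta U(x_i)+4|c_{ii}|^2$. Summing and using $\Delta U\le d$ gives

$$\frac{\Delta R}R\le d-\frac{2\hat\theta d}s+\frac2s\mathbb E|D|^2+\mathbb E|\nabla U(X)|^2+\frac2s\mathbb E[\nabla U(X)\cdot(Y-X)].$$

Substitute $\frac2s\mathbb E[Y-X\mid I]=-\nabla V(X)-2v_I$. Additive constants in $U(x_i)$ do not affect this computation. ∎

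*Proof of Theorem 2.* Let $\mathcal J$ be the Jacobian at the stable equilibrium $\mathbf x$. Consider the auxiliary system in which $U$, evaluated at a variable position $y_i$ of particle $i$, is replaced by $V(y_i)+\varphi(x_i)$. It has the same matrix $k$ at $\mathbf x$, so $\mathbf x$ is again an equilibrium. Write $\tilde R$ for its total interaction.

By Lemma 8, the auxiliary Jacobian is $\mathcal J_0=-\mathrm{diag}(2r_i)^{-1}\nabla^2\tilde R$. It is self-adjoint for the inner product $\sum_im_i\,h_i\cdot h_i'$. Lemma 8 also gives

$$d\,\lambda_{\max}(\mathcal J_0)\ge\sum_im_i\,\mathrm{Tr}(\mathcal J_0)_{ii}=-\frac{\Delta\tilde R}{2R}\ge\frac d2\Big(\frac\delta T-1\Big).\tag{16}$$

For the Laplace constant, $\mathcal J_0=\mathcal J$. Hence $\delta\le T$, and Theorem 1 with $\mathcal K=0$ gives (3).

For the exact constant, put $\Gamma=d+\log N$. Lemma 2 gives

$$\log w_{ij}\le\log\frac{k_{ij}}{k_{ii}}\le\frac12\nabla U(x_i)\cdot(x_j-x_i)-\frac{|x_j-x_i|^2}{8T}.$$

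Average over $j$ with weights $w_{ij}$. The left side is at least $-\log N$. On the right, use $\sum_jw_{ij}(x_j-x_i)=-T\nabla V(x_i)$, together with the consequence $\nabla U\cdot\nabla V\ge\frac14|\nabla V|^2-2Td$ of Lemma 2. This yields, for every $i$,

$$T|\nabla V(x_i)|^2+\frac1T\sum_jw_{ij}|x_j-x_i|^2\le8\Gamma,\qquad\text{and hence}\qquad|\nabla\varphi(x_i)|^2\le12T\Gamma.$$

With $\bar x_i=\sum_jw_{ij}x_j$, differentiating the weights shows that

$$\big((\mathcal J-\mathcal J_0)h\big)_i=-\frac1{4T}\sum_jw_{ij}(x_j-\bar x_i)\,\big(\nabla\varphi(x_j)\cdot h_j\big).$$

Cauchy–Schwarz and $\sum_im_iw_{ij}=m_j$ give $\|\mathcal J-\mathcal J_0\|\le3\Gamma$ in the weighted operator norm.

We compare the spectra by triangularization, as in Kahan (1975). Choose a complex orthonormal basis in which $\mathcal J$ is upper triangular. By stability, the diagonal entries of the Hermitian matrix $\mathcal J_0$ are then at most $3\Gamma$. Its strictly lower triangular part equals that of $\mathcal J_0-\mathcal J$.

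Repeated bisection of the index set splits this part into $\lceil\log_2(Nd)\rceil$ matrices. Each consists of blocks of $\mathcal J_0-\mathcal J$ with disjoint rows and columns, so each has norm at most $3\Gamma$. Therefore

$$\lambda_{\max}(\mathcal J_0)\le3\Gamma\big(1+2\lceil\log_2(Nd)\rceil\big)\le C\Gamma^2.$$

If $T\le\Gamma^{-3}$, then (16) gives $\delta\le T+C/d$. Theorem 1 again gives (3). ∎

*Proof of Theorem 3.* The set $\mathcal O=\{\mathcal E<E_0\}$ is open, and it is bounded because $R\ge\sum_ie^{V(x_i)}$. On this set $1\le r_i\le Ne^{E_0}$ and $\nabla_iR=-2r_iv_i$. For all sufficiently small $\eta$, Taylor's theorem gives
$$R(\mathbf x+\eta v)\le R(\mathbf x)-\eta|v|^2\quad\text{on }\mathcal O,$$
and the iteration map has an invertible derivative there. In particular, $\mathcal O$ is invariant.

The iterates therefore satisfy $R(\mathbf x^k)-R(\mathbf x^{k+1})\ge c_0|\nabla R(\mathbf x^k)||\mathbf x^{k+1}-\mathbf x^k|$ for some $c_0>0$, and $R$ decreases strictly unless the iterate is fixed. For analytic $R$, a bounded sequence with these properties converges (Absil et al., 2005, Theorem 3.2). Its limit is an equilibrium in $\mathcal O$.

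At an equilibrium that is not stable, the derivative of the iteration map has an eigenvalue of modulus greater than one. For a $\mathcal C^1$ self-map with everywhere invertible derivative, the initial points converging to such fixed points form a null set (Lee et al., 2019, Theorem 2). Theorem 2 applies to all remaining limits. ∎

*Proof of Theorem 4.* Fix a configuration. Taking $\zeta=\nabla V$ in (8) and using (10) gives $\mathbb E|\nabla V(X)|^2\le2d+4d\mathcal K$. Lemma 2 then gives $\mathbb E|\nabla\varphi(X)|^2\le5Td+d\mathcal K/4$. We also have the pointwise bound
$$\nabla U\cdot(\nabla\varphi-2v)\le|\nabla V|^2+2|\nabla\varphi|^2+4|v|^2.$$
Lemma 8 now yields

$$\sum_iv_i\cdot\nabla_i\mathcal E\le d\Big(-\frac{11}8\mathcal K+\frac52T\Big),\qquad\Delta\mathcal E\le\frac{\Delta R}R\le d\Big(6+9\mathcal K-\frac\delta T\Big).$$

The generator of the process is $\mathcal L=v\cdot\nabla+\lambda T\Delta$. Since $\lambda,T\le1/4$ and $\delta\ge\delta_+-3d^{-1/2}$,

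$$\frac1d\mathcal L\mathcal E\le-\frac{\mathcal K}2-\lambda\delta_++4T+\frac{3\lambda}{\sqrt d}.\tag{17}$$

The drift is locally Lipschitz and $\mathcal E$ has compact sublevel sets, so (17) excludes explosion.

Initially, $\mathcal E\le\log N+(V_0+T)d$. At all times, Lemma 4 and $Z_1\le(2\pi\kappa)^{d/2}$ give
$$\mathcal E\ge\Phi(1)-2Td\ge\log N-\frac d2\log\frac\kappa{2T}-2Td.$$
The energy can therefore fall by at most $d\,(V_0+\log(\kappa/T))$.

Apply Itô's formula to $\mathcal E$, localized on sublevel sets, and use (17). With expectation now taken over the Wiener processes,

$$\frac1t\int_0^t\mathbb E\Big[\frac{\mathcal K}2+\lambda\delta_+\Big]du\le\frac{V_0+\log(\kappa/T)}t+4T+\frac{3\lambda}{\sqrt d}\le4\lambda\epsilon_t.$$

The averages of $\mathcal K$ and $\delta_+$ are thus at most $4\epsilon_t$. Average the bound of Theorem 1 and use the concavity of $x\mapsto x^{1/5}$. ∎
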